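# Honest credible regions in Bayesian reduced rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A main reason to treat reduced rank regression in a Bayesian way is to obtain a credible region for the coefficient matrix. The model is singular, however, and the usual Gaussian justification of such a region fails when a latent component is weak or absent. We determine the limiting frequentist coverage under a noninformative factor prior, when the number of responses and the rank of the design grow proportionally. The result is uniform over all designs and all coefficient matrices whose rank does not exceed the working rank, which may itself be proportional to the dimension. The ordinary credible ball around the posterior mean has coverage $\Phi(z_\alpha+x)+o(1)$, and the highest posterior density region has coverage $\Phi(z_\alpha-x)+o(1)$, with the same $x\ge0$. Thus the ball is honest at its nominal level, with no inflation and no condition on signal strength, whereas the worst-case coverage of the density region tends to zero. We find the sharp condition under which both are exact. We also give a data-driven working rank for which the ball remains honest and its radius adapts to the unknown rank.

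**Keywords:** Bayesian; Credible region; Frequentist coverage; Low rank; Singular model

## 1. Introduction

When many responses are regressed on many predictors, the association often passes through a few latent factors. The model is

$$Y=XC+E,\tag{1}$$

where $Y\in\mathbb R^{n\times q}$, the design $X\in\mathbb R^{n\times p}$ is fixed, $C\in\mathbb R^{p\times q}$ has low rank, and $E$ has independent $\mathcal N(0,\sigma^2)$ entries. As in Goh et al. [14], we take $\sigma^2=1$.

Point estimation in (1) is well understood, with or without sparsity; see Bunea et al. [6] and Ma et al. [18]. Bayesian methods, beginning with Geweke [13], write $C=AB^\top$ and put priors on the factors. Goh et al. [14] combined this approach with the selection of rank, predictors and responses, largely in order to attach credible regions to the estimate. They proved posterior consistency for fixed $q$. Rates for related Bayesian procedures were obtained by Alquier [1] and Chakraborty et al. [8]. Neither consistency nor a rate tells us whether a 95% credible region contains the truth 95% of the time.

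Existing coverage theory does not answer this question. It typically uses a Gaussian approximation to the posterior [24], conjugacy [17], or an inflated radius together with the exclusion of difficult parameters [20]. Reduced rank regression is singular [2], and its posterior can be far from the usual Gaussian approximation. Frequentist normal approximations for low-rank matrices require all nonzero singular values to be large [10, 23]. Carpentier et al. [7] constructed honest rank-adaptive confidence balls by risk estimation, but these are not credible sets.

We show that the ordinary posterior already provides valid inference, provided that the right region is reported. First, we obtain a coverage formula that holds on the whole parameter space, including its singular points. The posterior overfits, which harms the highest posterior density region and helps the ball around the posterior mean by the same amount. The closest phenomenon known to us is the conservativeness of undersmoothing Gaussian priors in linear problems [17]. Second, we locate the signal strength at which credibility and coverage begin to agree. It lies well above the threshold for detecting a component. Third, we remove the need to know the rank.

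Section 2 defines the posterior and the two regions. Section 3 gives their coverage, and Section 4 treats selection. Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Bayesian reduced rank regression

### 2.1. Prior and posterior

Let $m=\operatorname{rank}(X)$ and $N=\max(m,q)$. For a working rank $1\le r<\min(m,q)$, put

$$a=q-r,\qquad b=m-r,\qquad d=r(m+q-r)=mq-ab.$$

We write $C=AB^\top$, take $B$ uniform on the $q\times r$ matrices with orthonormal columns, and give $A$ a flat prior. If $m<p$, the flat prior is placed on $XA$. This is a noninformative counterpart of the Gaussian factor priors in [13, 14]. For uniform priors on orthonormal factors, see Hoff [16].

Let the columns of $O\in\mathbb R^{n\times m}$ be an orthonormal basis of the column space of $X$, and put $\Theta=(XC)^\top O$. Then $\|\Theta-\Theta'\|_F=\|X(C-C')\|_F$. From now on $Y$ denotes the sufficient statistic $Y^\top O$, so that

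$$Y=\Theta^*+Z\in\mathbb R^{q\times m},\tag{2}$$

where $Z$ is standard Gaussian and $\Theta^*$ is the true value. The posterior $\Pi(\cdot\mid Y)$ is proper. With $P=BB^\top$, it is given by

$$\Pi(dP\mid Y)\propto\exp\{\operatorname{tr}(PYY^\top)/2\}\,dP,\qquad \Theta=P(Y+Z'),\tag{3}$$

where $Z'$ is an independent standard Gaussian matrix. We write $E_\Pi$ for posterior expectation, $\hat\Theta$ for the posterior mean, $\Sigma$ for the posterior covariance operator, and $V=\operatorname{tr}\Sigma$.

### 2.2. Credible regions

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$. We consider

$$\mathcal B_r=\{\Theta:\|\Theta-\hat\Theta\|_F^2\le\mathcal R_r\},\qquad \mathcal H_r=\{\Theta:\operatorname{rank}\Theta\le r,\ \|Y-\Theta\|_F^2\le\mathcal R_r'\},$$

with thresholds chosen so that each region has posterior probability $1-\alpha$. The second is the highest posterior density region relative to the prior measure.

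**Lemma 1.** *For every $\Theta^*$,*

$$\|\hat\Theta-\Theta^*\|_F^2-V=\big\{E_\Pi\|Y-\Theta\|_F^2-\|Z\|_F^2\big\}+2\big\{\langle Z,\hat\Theta-\Theta^*\rangle-V\big\},\tag{4}$$

*and the last bracket has mean zero.*

To see this, use $E_\Pi\|Y-\Theta\|_F^2=\|Y-\hat\Theta\|_F^2+V$ and expand $Y-\hat\Theta=Z-(\hat\Theta-\Theta^*)$. The Jacobian of $\hat\Theta$ is $\Sigma$, so the last assertion is Stein's identity [21].

Thus a posterior whose draws fit the data better than the truth overstates its own error on average. To turn this into coverage, we must find the sign of the first bracket and control all the fluctuations.

## 3. Frequentist coverage

We let $N\to\infty$ and allow $n,p,q,r$ and $X$ to vary, subject to the following assumptions.

- **I.** $\min(a,b)\ge\kappa N$ for a fixed $\kappa>0$.
- **II.** $\operatorname{rank}(\Theta^*)\le r$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\Theta^*$. Let $\ell_1\ge\dots\ge\ell_q$ be the eigenvalues of $YY^\top$, and put $y_i=\sqrt{\ell_i}$ and $\mathrm{RSS}_r=\sum_{j>r}\ell_j$. Define

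$$\Gamma=ab-E(\mathrm{RSS}_r),\qquad \gamma=\sum_{i=1}^r\frac{N^2}{s_i^2+N}.$$

The number $\Gamma$ is the amount by which the mean of the likelihood ratio statistic $\|Z\|_F^2-\mathrm{RSS}_r$ exceeds $d$.

**Lemma 2.** *Under I and II, $c\gamma\le\Gamma\le C\gamma$ for large $N$, with positive constants depending only on $\kappa$. If $s_r^2/N\to\infty$, then $\Gamma=\{1+o(1)\}\,ab\sum_{i\le r}s_i^{-2}$.*

**Theorem 3.** *Under I, uniformly over all $\Theta^*$ satisfying II,*

$$\Pr(\Theta^*\in\mathcal B_r)=\Phi\Big(z_\alpha+\frac{\Gamma}{\sqrt{2d}}\Big)+o(1),\qquad \Pr(\Theta^*\in\mathcal H_r)=\Phi\Big(z_\alpha-\frac{\Gamma}{\sqrt{2d}}\Big)+o(1).$$

*Moreover, $\mathcal R_r=d+O_P(\gamma+\sqrt d)=O_P(d)$.*

**Corollary 4.** *Under I and II, the following hold.*

1. *$\inf_{\Theta^*}\Pr(\Theta^*\in\mathcal B_r)\to1-\alpha$ and $\inf_{\Theta^*}\Pr(\Theta^*\in\mathcal H_r)\to0$.*
2. *For either region, coverage tends to $1-\alpha$ if and only if $\gamma=o(\sqrt d)$.*
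3. *If $r=o(N)$, then $\Gamma$ may be replaced in Theorem 3 by $ab\sum_{i\le r}s_i^{-2}\in(0,\infty]$.*

The first two statements follow from Lemma 2, the extreme cases being $s_r\to\infty$ and $\Theta^*=0$. For the third, pass to a subsequence on which either $s_r^2/N\to\infty$ or $s_r^2=O(N)$. Lemma 2 covers the former case. In the latter, both quantities are at least of order $N$, and $\sqrt d=o(N)$.

For fixed $r$, exact coverage therefore requires $s_r\gg N^{3/4}$, although the noise has operator norm only of order $N^{1/2}$. For example, take $m=q=N$, $r=1$ and $s_1=N^{3/4}/2$. The 95% density region then has limiting coverage $\Phi(1.645-2)\approx0.36$, while the ball has limiting coverage $\Phi(1.645+2)>0.999$.

## 4. Rank, predictor and response selection

Theorem 3 allows the working rank to be too large. No useful rule can guarantee this, because sufficiently weak components are undetectable. Identity (4) suggests a substitute: increase the rank until the fit is better than noise alone would explain. This is a discrepancy principle, related to the use of residuals in [7].

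Let $\hat r$ be the smallest $r\in\{1,2,4,\dots\}$ with $r<\min(m,q)$ such that

$$y_{r+1}\le\sqrt m+\sqrt q+\sqrt r,\qquad \mathrm{RSS}_r\le(m-r)(q-r)-(r+\sqrt2\,z_\alpha)\sqrt{mq}.\tag{5}$$

If there is none, put $\hat r=\min(m,q)$.

**Theorem 5.** *Suppose $\min(m,q)\ge\kappa N$, and let $r_N=o(N)$ be arbitrary. Then*

$$\liminf_{N\to\infty}\ \inf_{\operatorname{rank}\Theta^*\le r_N}\Pr(\Theta^*\in\mathcal B_{\hat r})\ge1-\alpha .$$

*Uniformly over the same class, $\mathcal R_{\hat r}=O_P\{(r^*+1)(m+q)\}$, where $r^*=\operatorname{rank}\Theta^*$.*

The procedure does not use $r_N$. For $r^*\ge1$ its squared radius attains the minimax rate of estimation, with no logarithmic loss. The theorem does not require $\hat r\ge r^*$.

Both theorems also apply after predictors $\mathcal J$ and responses $\mathcal K$ have been selected, if these sets are chosen from independent data or equal nonrandom sets with probability tending to one. The reduction (2) then holds with $m=\operatorname{rank}(X_{\mathcal J})$ and $q=|\mathcal K|$, and only these dimensions must satisfy the assumptions. The target is the projection of the selected mean responses on the span of $X_{\mathcal J}$. Its rank is at most that of $C$, and it determines $XC$ when all relevant variables are retained.

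## 5. Discussion

Under the prior (3), weak or redundant components make the credible ball conservative. The highest posterior density region, which is the natural companion of the posterior mode, is not protected in this way.

The results concern prediction distance, Gaussian errors of known variance, and comparable $m$ and $q$. They do not cover entrywise intervals, the approximate $\ell_0$ prior of [14], or inconsistent variable selection from the same data. Identity (4) holds for general priors and may be useful for those problems.

## Appendix. Proofs

### A.1. Notation and standard facts

We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $\kappa$, and take $N$ large. The operator norm is $\|\cdot\|$. Unless stated otherwise, $i$ ranges over $1,\dots,r$ and $j$ over $r+1,\dots,q$. Put

$$\lambda_{ij}=\ell_i-\ell_j,\quad k=\gamma/N,\quad \hat k=\sum_i\frac N{\ell_i+N},\quad\hat\gamma=N\hat k,\quad\zeta=N+\|Z\|^2,\quad\Omega=\{\|Z\|\le3\sqrt N\}.$$

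Almost surely all $\lambda_{ij}>0$. Weyl's inequality gives $\hat k\lesssim k\zeta/N$.

We use Gaussian concentration, the Gaussian Poincaré inequality, and the bound $\Pr(\|Z\|>\sqrt m+\sqrt q+x)\le e^{-x^2/2}$ [11]. We also use two further facts.

**(F1)** Let $W$ be $a\times b$ standard Gaussian, with $a/N\to a_0>0$ and $b/N\to b_0>0$. The spectral distribution of $WW^\top/N$ converges to a Marchenko–Pastur law $F$ [3]. Its upper edge is $e_+=(\sqrt{a_0}+\sqrt{b_0})^2$, and

$$a_0\int\frac{dF(x)}{e_+-x}=c_0:=\frac{\sqrt{a_0}}{\sqrt{a_0}+\sqrt{b_0}}<1.$$

**(F2)** Let $\mu_0$ be a Gaussian law with density proportional to $e^{-H/2}$, conditioned on a symmetric convex set, where $H$ is a positive definite quadratic form. In the norm $H^{1/2}$, it satisfies the Poincaré inequality with constant one and Talagrand's inequality $W_2^2(\mu,\mu_0)\le2\,\mathrm{KL}(\mu\|\mu_0)$ [5]. Convex functions have no larger mean under $\mu_0$ than under the unconditioned Gaussian [15].

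For a symmetric operator $M$ and $t>0$, let $h_t(M)$ be the sum of $\min(tx^2,|x|)$ over its eigenvalues $x$. This is at most $t\|M\|_F^2$, at most the nuclear norm of $M$, and monotone on positive semidefinite operators. Also $h_t(M+M')\lesssim h_t(M)+h_t(M')$, because $\min(tx^2,|x|)$ is within a factor two of a convex Huber function.

### A.2. Proof of Lemma 2

Rotate the columns so that the last $b$ columns of $\Theta^*$ vanish. Then rotate the rows, using only the first $r$ columns of $Y$, to bring $Y$ to the form

$$\begin{pmatrix}K&L\\0&W\end{pmatrix}.$$

The blocks are independent, and $L$ and $W$ are standard Gaussian with norms at most $\|Z\|$. The $i$th singular value of $K$ is within $\|Z\|$ of $s_i$. Put $M=KK^\top+LL^\top$ and $D=\|W\|_F^2-\mathrm{RSS}_r$, so that $ED=\Gamma$.

Projecting the rows on the $b$-dimensional kernel of $(K\ L)$ gives $D\ge\operatorname{tr}(WL^\top M^{-1}LW^\top)$. If $\|L\|\le3\sqrt N$, then $M\preceq KK^\top+9NI$. Integrating over $W$, $L$ and $K$ in turn yields

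$$\Gamma\ge\{1-o(1)\}\,ab\sum_i\{(s_i+3\sqrt N)^2+9N\}^{-1}.$$

This proves both lower bounds.

For the upper bounds, diagonalize $M$. Its eigenvalues satisfy $\omega_i\ge(s_i-\|Z\|)_+^2$. Let $\varrho_i\le\zeta$ be the row norms of $LW^\top$ in this basis. Let $P_Y$ project on the leading $r$ eigenvectors of $YY^\top$, and put $x_i=\{1-(P_Y)_{ii}\}^{1/2}$. The lower diagonal block of $P_Y$ has trace $\sum x_i^2$, and row $i$ of its off-diagonal block has norm at most $x_i$. Hence

$$D=\operatorname{tr}(P_YYY^\top)-\operatorname{tr}M\le\sum_i\{(\zeta-\omega_i)x_i^2+2\varrho_ix_i\}.$$

Each term is at most $3\zeta$, and at most $\varrho_i^2/(\omega_i-\zeta)$ if $\omega_i>\zeta$. Therefore

$$0\le D\lesssim\gamma\zeta^2/N^2,\tag{6}$$

and $\Gamma\lesssim\gamma$.

If $s_r^2/N\to\infty$, then on $\Omega$ we have $D\le\operatorname{tr}\{(KK^\top-10NI)^{-1}LW^\top WL^\top\}$. Thus $E(D1_\Omega)\le ab\sum_i\{(s_i-3\sqrt N)^2-10N\}^{-1}$. By (6), $\Omega^c$ contributes $o(\gamma)$. ∎

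### A.3. The posterior for fixed data

Rotate $Y$ to diagonal form. Almost every $P$ is the projection on the columns of $\binom{(I-S)^{1/2}}{T}$, where $T\in\mathbb R^{a\times r}$, $\|T\|<1$ and $S=T^\top T$. Under the uniform law, $T$ has density proportional to $\det(I-S)^{-1/2}$ [12, Chapter 7]. Since $\operatorname{tr}(PYY^\top)=\sum_i\ell_i-H(T)$, with $H(T)=\sum\lambda_{ij}T_{ji}^2$, the posterior law of $T$ is

$$\mu(dT)\propto e^{-H/2}\det(I-S)^{-1/2}1_{\{\|T\|<1\}}\,dT.$$

Let $\mu_0$ be the probability law obtained by deleting the determinant. It satisfies (F2).

**Lemma 6.**

1. *$E_\Pi P=\operatorname{diag}(\pi_1,\dots,\pi_q)$ for some $\pi_l\in[0,1]$. The entry $P_{ij}=P_{ji}$ is uncorrelated with all other entries, and $\nu_{ij}:=E_\Pi P_{ij}^2=(\pi_i-\pi_j)/\lambda_{ij}$.*
2. *Under both $\mu$ and $\mu_0$, $ET_{ji}^2\lesssim1/\lambda_{ij}$.*
3. *$\mathrm{KL}(\mu\|\mu_0)\lesssim1+(\log N)E_\mu\operatorname{tr}S$.*

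*Proof.* The law of $P$ is invariant under conjugation by diagonal sign matrices. Integrating $P_{ij}$ by parts along rotations of the $(i,j)$ plane gives $E_\Pi(P_{jj}-P_{ii}+\lambda_{ij}P_{ij}^2)=0$. This proves the first statement.

Given the other columns $T_{-i}$, column $i$ has density under $\mu$ proportional to

$$\exp\Big(-\sum_j\lambda_{ij}x_j^2/2\Big)(1-t_i)^{-1/2}1_{\{t_i<1\}},\qquad t_i=x^\top(I-T_{-i}T_{-i}^\top)^{-1}x.$$

Choose coordinates that make the first quadratic form the identity and the second diagonal. These coordinates are uncorrelated by symmetry. Each has conditional density proportional to $e^{-x^2/2}(c^2-x^2)^{-1/2}$ on some interval $(-c,c)$. The second moment of this density is continuous in $c$, with limits $0$ and $1$ at the two ends, so it is bounded. This proves the second statement for $\mu$, and (F2) gives it for $\mu_0$.

Given also the direction of the column, $t_i$ has a $\mathrm{Beta}(a/2,1/2)$ density multiplied by a decreasing function. Hence $\mu(1-t_i<x)\lesssim\sqrt{Nx}$. Since $\operatorname{tr}(I-S)^{-1}=\sum_i(1-t_i)^{-1}$, the variable $U=-\log(1-\|S\|)$ satisfies $\mu(U>x)\lesssim N^2e^{-x/2}$. Finally,

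$$2\,\mathrm{KL}(\mu\|\mu_0)\le-E_\mu\log\det(I-S)\le E_\mu\{(1+U)\operatorname{tr}S\}.$$

Splitting at $U=6\log N$ proves the third statement. ∎

We have $1-\pi_i=\sum_jE_\mu T_{ji}^2$ and $V=rm+\sum_{l\le q}\ell_l\pi_l(1-\pi_l)$. Let $Y_r$ be the rank-$r$ truncation of $Y$. Lemma 6 gives

$$(\ell_i+N)(1-\pi_i)\lesssim N+\ell_{r+1},\qquad V+\|\hat\Theta-Y_r\|_F^2\lesssim N(N+\ell_{r+1}).\tag{7}$$

For the rest of this subsection assume $\ell_{r+1}\le81N$. Then

$$\sum_i(1-\pi_i)=\sum_j\pi_j=E_\mu\operatorname{tr}S\lesssim\hat k,\qquad E_{\mu_0}\operatorname{tr}S\lesssim\hat k,\qquad\|\hat\Theta-Y_r\|_F^2\lesssim\hat\gamma.\tag{8}$$

The difficulty comes from small gaps $\lambda_{ij}$. For $0<\eta<1$, let

$$I_1=\{i:\ell_i-\ell_{r+1}\le\eta N\},\qquad I_2=\{j:\ell_{r+1}-\ell_j\le\eta N\}.$$

We call $I_1\times I_2$ the near block. Outside it, $\ell_i+N\lesssim\lambda_{ij}/\eta$. Define

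$$\beta=\sum_{I_1\times I_2}\lambda_{ij}^{-1},\quad\theta=\min(\beta,|I_1|,|I_2|),\quad\delta=N\theta+\frac{1+\hat k\log N}{\eta},\quad\rho=\sqrt{\delta(\hat\gamma+\delta)}.$$

Put $\Lambda=\operatorname{diag}(\sqrt{\ell_i+N})$, $\Delta_1=\operatorname{diag}(\ell_i-\ell_{r+1})$ and $\Delta_2=\operatorname{diag}(\ell_{r+1}-\ell_j)$.

**Lemma 7.** *Let $G(T)$ be one of $S\Lambda_1$, $TT^\top\Lambda_2$ and $(c_{ij}T_{ji})_{j,i}$, or a pair of these. Here $\Lambda_1$ is diagonal with $0\preceq\Lambda_1\preceq\Lambda$, $\|\Lambda_2\|\lesssim\sqrt N$ and $|c_{ij}|\lesssim\sqrt N$. Then*

$$E_\mu\|G\|_F^2\lesssim\hat\gamma+\delta,\qquad E_\mu\big|\|G\|_F^2-E_{\mu_0}\|G\|_F^2\big|\lesssim\rho,\qquad h_t(\operatorname{Cov}_\mu G)\lesssim\frac{t(1+\hat\gamma)}\eta+\delta.$$

*Proof.* By (F2) and Lemma 6, we can couple $T\sim\mu$ and $T_0\sim\mu_0$ so that $EH(T-T_0)\lesssim1+\hat k\log N$. Let $T^\circ$ be $T_0$ with its near block set to zero. Under either law, that block has expected squared Frobenius norm $\lesssim\theta$, by Lemma 6 and because its operator norm is at most one. Consequently

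$$E\|(T-T^\circ)\Lambda\|_F^2+E\|(T_0-T^\circ)\Lambda\|_F^2\lesssim\delta.$$

Deleting a block at most doubles an operator norm. Thus $\|T^\circ\|\le2$ and $\|T^\circ\Lambda\|\lesssim\sqrt N+\xi$, where $\xi=(\|T_0\Delta_1^{1/2}\|-3\sqrt N)_+$. Under the unconditioned Gaussian, the entries of $T_0\Delta_1^{1/2}$ would be independent with variances at most one. So (F2) gives $E\xi^2\lesssim e^{-N/2}$.

For every $T'$ of bounded operator norm,

$$\|G(T')-G(T^\circ)\|_F\lesssim\|(T'-T^\circ)\Lambda\|_F+\|T^\circ\Lambda\|\,\|T'-T^\circ\|_F.\tag{9}$$

Since $\Lambda\succeq\sqrt NI$, both $G(T)$ and $G(T_0)$ are within mean squared distance $O(\delta)$ of $G(T^\circ)$.

Next, $\|G(T^\circ)\|_F\lesssim(\sqrt N+\xi)\|T^\circ\|_F$, so $E\|G(T^\circ)\|_F^2\lesssim1+\hat\gamma$. By (9) and the Poincaré inequality, every 1-Lipschitz function of $G(T^\circ)$ has variance $\lesssim1/\eta$.

Apply this to the norm, and put $g=E\|G(T^\circ)\|_F$. Under both laws $E(\|G\|_F-g)^2\lesssim\delta$, which gives the first two bounds. Applying it to linear functions gives $\|\operatorname{Cov}G(T^\circ)\|\lesssim1/\eta$, and hence $\|\operatorname{Cov}G(T^\circ)\|_F^2\lesssim(1+\hat\gamma)/\eta$. The third bound follows from

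$$\operatorname{Cov}G(T)\preceq2\operatorname{Cov}G(T^\circ)+2\operatorname{Cov}\{G(T)-G(T^\circ)\}.\qquad∎$$

Let $J_Y$ be the tangent projection at $Y_r$. In the present coordinates it deletes the lower right $a\times b$ block of a matrix. Define

$$\mathcal E=E_\mu H-ar,\qquad R_1=\|S\Delta_1^{1/2}\|_F^2+\|TT^\top\Delta_2^{1/2}\|_F^2,\qquad R=R_1-q\operatorname{tr}S.$$

By (3), $\|Y-\Theta\|_F^2=\mathrm{RSS}_r+H+\|PZ'\|_F^2$. The last term is $\chi^2_{rm}$ and independent of $P$. Thus

$$E_\Pi\|Y-\Theta\|_F^2=\mathrm{RSS}_r+d+\mathcal E.\tag{10}$$

**Lemma 8.**

1. *$|\mathcal E-E_{\mu_0}R|\lesssim\rho$, $\ \mathcal E\le C\rho$, and $|V-d|\lesssim\hat\gamma+\delta$.*
2. *After centering, the posterior laws of $\|\Theta-\hat\Theta\|_F^2$ and $\|Y-\Theta\|_F^2$ are within $W_1$ distance $C\rho$ of $\mathcal N(0,2d)$.*
3. *$h_t(\Sigma-J_Y)\lesssim t(1+\hat\gamma)/\eta+\delta$.*

*Proof.* Direct differentiation gives $\operatorname{div}(TS)=(q+1)\operatorname{tr}S$ and $\langle\nabla H,TS\rangle=2R_1$. The flow of the field $T(I-S)$ preserves the open unit ball for all times. Its divergence relative to $\mu$ is the bounded function $ar+R-H$. Integration by parts therefore gives, for $C^1$ functions $f$,

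$$E_\mu\{f(H)(H-ar-R)\}=2E_\mu\{f'(H)(H-R_1)\}.\tag{11}$$

*Statement 1.* Taking $f=1$ gives $\mathcal E=E_\mu R$. Lemma 7 then yields

$$E_\mu|R-E_{\mu_0}R|\lesssim\rho,\qquad |\mathcal E|+E_\mu R_1\lesssim\hat\gamma+\delta.$$

The field $TS$ points outward on the boundary of the unit ball. By the divergence theorem, $E_{\mu_0}R_1\le(q+1)E_{\mu_0}\operatorname{tr}S$. Hence $E_{\mu_0}R\le C\hat k$, and $\mathcal E\le C\rho$. Finally,

$$V-d-\mathcal E=\sum_j\ell_j\pi_j(2-\pi_j)-\sum_i\ell_i(1-\pi_i)^2=O(\hat\gamma).$$

*Statement 2.* Put $\tau^2=2ar$ and $\tilde H=H-E_\mu H$, and let $w$ be the $W_1$ distance from $\tilde H$ to $\mathcal N(0,\tau^2)$. For a 1-Lipschitz test function, the solution $g$ of the normal Stein equation satisfies $|g|\le2$ and $|g'|\le1$ [9]. Taking $f(H)=g(\tilde H/\tau)$ in (11) gives

$$w\le\frac2\tau E_\mu|\tilde H+\mathcal E-R_1|+2E_\mu|R-\mathcal E|.$$

Now $E_\mu|\tilde H|\le w+\tau$, $\tau\gtrsim\sqrt N$, and $\hat\gamma/\sqrt N\le\rho$. Hence $w\lesssim\rho$. A centered $\chi^2_{rm}$ variable is within $W_1$ distance $O(1)$ of $\mathcal N(0,2rm)$. This proves the assertion for $\|Y-\Theta\|_F^2$.

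For the other statistic, (3) gives, up to an additive constant,

$$\|\Theta-\hat\Theta\|_F^2=H+\|PZ'\|_F^2+2\sum_{i,j}\{\ell_j(1-\pi_j)-\ell_i(1-\pi_i)\}T_{ji}^2+2\langle Z',P(Y-\hat\Theta)\rangle.$$

The coefficients in the sum are $O(N)$. Separating their signs and applying Lemma 7 shows that the sum has mean absolute deviation $O(\rho)$. The last term has second moment $4\sum_{l\le q}\ell_l\pi_l(1-\pi_l)^2\lesssim\hat\gamma\le\rho^2$.

*Statement 3.* The covariance of $PZ'$ is left multiplication by $E_\Pi P$. By (8), it is within squared Frobenius distance $O(\hat\gamma)$ of the projection on the first $r$ rows. The rest of $J_Y$ is $\sum_{i,j}\mathsf E_{ji}\otimes\mathsf E_{ji}$, where $\mathsf E_{ji}$ is a matrix unit. By Lemma 6,

$$\operatorname{Cov}(PY)=\Sigma'+\sum_{i,j}\nu_{ij}\,f_{ij}\otimes f_{ij},\qquad f_{ij}=y_i\mathsf E_{ji}+y_j\mathsf E_{ij}.$$

The second term of $f_{ij}$ is absent if $j>m$. Here $\Sigma'$ is the covariance of the two diagonal blocks of $PY$, to which Lemma 7 applies.

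Since $\ell_i\nu_{ij}-1=\ell_j\nu_{ij}-(1-\pi_i)-\pi_j$,

$$\|\nu_{ij}f_{ij}\otimes f_{ij}-\mathsf E_{ji}\otimes\mathsf E_{ji}\|_F^2\lesssim\ell_i\ell_j\nu_{ij}^2+(1-\pi_i)+\pi_j.$$

Different pairs act on orthogonal subspaces. Outside the near block $\ell_i\nu_{ij}\lesssim1/\eta$, and $\sum\nu_{ij}\le\sum_i(1-\pi_i)\lesssim\hat k$. These pairs therefore contribute $O(\hat\gamma/\eta)$ to the squared Frobenius norm.

On the near block, $\sum\nu_{ij}\le\theta$. There the terms $\nu_{ij}f_{ij}\otimes f_{ij}$ have total trace $O(N\theta)$, and the terms $\mathsf E_{ji}\otimes\mathsf E_{ji}$ have total squared Frobenius norm at most $N|I_1|\lesssim\hat\gamma$. The properties of $h_t$ complete the proof. ∎

### A.4. The near block is negligible

Say that a sequence of problems satisfies **condition (S)** if I holds, $s_{r+1}\le6\sqrt N$, $a/N\to a_0$, $b/N\to b_0$, and one of the following holds:

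- (i) $\liminf k/N>0$;
- (ii) $k=o(N)$ and, in probability, $\ell_{r+1}/N\to e_+$ and the empirical law of $(\ell_j/N)_{j>r}$ converges to $F$.

Assumption II is not required here. Put $v_i=\sum_j\lambda_{ij}^{-1}$.

**Lemma 9.** *Under (S), if $\eta\to0$ slowly enough, then $E\theta=o(k)$. In case (ii), also $\beta=o_P(k)$ and $\max_iv_i\le\beta+c_0+o_P(1)$.*

*Proof.* The nonzero eigenvalues of $YY^\top$ have joint density proportional to

$$\Psi(\ell)\prod_le^{-\ell_l/2}\ell_l^{(|m-q|-1)/2}\prod_{l<l'}(\ell_l-\ell_{l'}).$$

Here $\Psi$ is the average of $e^{\langle\Theta^*,Y\rangle}$ over the singular vectors of $Y$. It is even and convex in each $y_l$, so it is nondecreasing in each $\ell_l$.

Put $x_i=v_i+(m-q-1)/(2\ell_i)$. Since $v_i\ge a/\ell_i$ and $q-m+1\le a$, we have $x_i\ge v_i/2$. Let $\phi\ge0$ be bounded and Lipschitz, and write $\phi_i=\phi(\ell_i/N)$. Integrate by parts in each $\ell_i$, $i\le r$. The density vanishes at the endpoints. Dropping the nonnegative derivative of $\Psi$ gives

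$$E\sum_i\phi_i\Big(x_i-\frac12\Big)\le-E\Big\{\sum_i\frac{\phi'(\ell_i/N)}N+\sum_{i<i'\le r}\frac{\phi_i-\phi_{i'}}{\ell_i-\ell_{i'}}\Big\}.\tag{12}$$

Similar sums of reciprocal gaps occur in the degrees of freedom formula of Mukherjee et al. [19].

In case (i), take $\phi=1$. Then $E\sum v_i\le r$. Since $\sum v_i\ge|I_1||I_2|/(2\eta N)$, we obtain $E\theta\le\sqrt{2\eta}\,N$, as required.

In case (ii), first fix a small $\eta$. Let $\phi$ equal one below $e_++2\eta$, equal zero above $e_++3\eta$, and be linear in between. Only $O(\hat k)$ of the $\phi_i$ are nonzero. Each divided difference in (12) vanishes unless $\phi_{i'}>0$, and its absolute value is $\lesssim1/\{\eta(\ell_i+N)\}$. The right side of (12) is therefore $\lesssim E(\hat k+\hat k^2)/(\eta N)=o(k)$.

The value $1/2$ in (12) is attained at the spectral edge. Indeed, (F1) gives

$$a_0\int\frac{dF(x)}{e_+-x}+\frac{b_0-a_0}{2e_+}=\frac12 .$$

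With probability tending to one, $|\ell_{r+1}/N-e_+|\le\eta$ and, whenever $\phi_i>0$,

$$\sum_{j\notin I_2}\lambda_{ij}^{-1}\ge a_0\int_{x<e_+-2\eta}\frac{dF(x)}{e_++3\eta-x}-\eta.$$

Call this event $\mathcal G$. On $\mathcal G$, we have $\phi_i=1$ for $i\in I_1$. By monotone convergence, there is $\omega(\eta)\to0$ such that on $\mathcal G$

$$x_i-\tfrac12\ge\sum_{j\in I_2}\lambda_{ij}^{-1}-\omega(\eta)\qquad\text{whenever }\phi_i>0.$$

Off $\mathcal G$ we use $x_i\ge0$. Since $E\hat k^2\lesssim k^2$, inequality (12) and Cauchy–Schwarz give

$$E(\beta1_{\mathcal G})\lesssim\{\omega(\eta)+o(1)\}k.$$

Also $\theta\le|I_1|\lesssim k\zeta^2/N^2$, so $E(\theta1_{\mathcal G^c})=o(k)$. Finally,

$$v_i\le\beta+\sum_j\frac1{\max(\ell_{r+1}-\ell_j,\eta N)}\le\beta+c_0+o_P(1).$$

A diagonal choice of $\eta\to0$ proves the lemma. ∎

We always take $\eta\ge N^{-1/8}$. Since $d\asymp Nr$, condition (S) then implies

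$$E\delta=o(\gamma+\sqrt d),\qquad\rho=o_P(\gamma+\sqrt d).\tag{13}$$

Under (S), $\ell_{r+1}\le81N$ on $\Omega$, so Lemma 8 applies there. By (7) and the tail bound for $\|Z\|$, the event $\Omega^c$ contributes $o(1)$ to the expectations bounded below.

### A.5. Proof of Theorem 3

We need an $L^1$ version of the second-order Stein bound of Bellec and Zhang [4]. Its proof uses the Gaussian change of variables formula, as in Üstünel and Zakai [22].

**Lemma 10.** *Let $u(Z)$ be a smooth vector field with symmetric Jacobian $Du\succeq-I$, and suppose $u$ and $Du$ have polynomial growth. Put $\mathcal S(u)=\langle Z,u\rangle-\operatorname{div}u$. For $0<t\le1/2$,*

$$E|\mathcal S(u)|\le2/t+tE\|u\|_F^2+2Eh_t(Du).$$

*Proof.* The map $z\mapsto z+tu(z)$ is strongly monotone and hence injective. Therefore

$$E\big[\det(I+tDu)\exp\{-t\langle Z,u\rangle-t^2\|u\|_F^2/2\}\big]\le1.$$

For $x\ge-1/2$ we have $x-\log(1+x)\le\min(x^2,|x|)$. Together with $x_+\le e^x$, this gives

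$$E\{-t\mathcal S(u)\}_+\le1+t^2E\|u\|_F^2/2+tEh_t(Du).$$

The result follows because $E\mathcal S(u)=0$. ∎

Take any sequence satisfying I and II. It suffices to argue along a subsequence on which $a/N$, $b/N$, $k/N$ and $\Gamma/\sqrt d$ converge, the last possibly to infinity. Put $\varepsilon_N=\gamma+\sqrt d$.

*Step 1: condition (S).* Let $w_1\ge\dots\ge w_a$ be the eigenvalues of $WW^\top$ in A.2. Interlacing gives $\ell_{r+l}\le w_l$, and the differences sum to $D$. If $k=o(N)$, then $D=o_P(N^2)$ by (6). So (ii) follows from (F1) and the tail bound for $\|W\|$. Otherwise (i) holds.

*Step 2: the thresholds.* Rescale the laws in Lemma 8(2) by $\varepsilon_N$. By (13), they approach a possibly degenerate normal law. Their quantiles therefore satisfy

$$\mathcal R_r=V+z_\alpha\sqrt{2d}+o_P(\varepsilon_N),\qquad\mathcal R_r'=\mathrm{RSS}_r+d+\mathcal E+z_\alpha\sqrt{2d}+o_P(\varepsilon_N).\tag{14}$$

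With Lemma 8(1), this proves the assertion about the radius.

*Step 3: the sampling fluctuations.* Let $Q_*$ and $Q_*'$ project on the complements of the leading $r$ left and right singular vectors of $\Theta^*$, completed arbitrarily if $s_r=0$. Define $Q_Y$ and $Q_Y'$ in the same way from $Y$. Put $J_*M=M-Q_*MQ_*'$ and $\chi=\|J_*Z\|_F^2\sim\chi^2_d$.

Since $y_{r+1}\le\|Z\|$, we have $\|Q_Y\Theta^*\|\le2\|Z\|$. So $Q_Y$ maps the $i$th left singular vector of $\Theta^*$ to a vector of norm at most $\min(1,2\|Z\|/s_i)$. The same holds on the right, and thus

$$\|Q_Y-Q_*\|_F^2+\|Q_Y'-Q_*'\|_F^2\lesssim k\zeta/N.$$

Using $\Theta^*Q_*'=0$, we can write

$$Y_r-\Theta^*-J_*Z=Q_*ZQ_*'-Q_YZQ_Y'-Q_Y\Theta^*(Q_Y'-Q_*').$$

It follows that

$$E\|J_Y-J_*\|_F^2\lesssim\gamma,\qquad E\|Y_r-\Theta^*-J_*Z\|_F^2\lesssim\gamma.\tag{15}$$

The variable $\|Z\|_F^2-\chi-\mathrm{RSS}_r$ has mean $\Gamma$ and gradient $2(Y_r-\Theta^*-J_*Z)$. The Poincaré inequality and (15) give

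$$\|Z\|_F^2-\mathrm{RSS}_r=\chi+\Gamma+o_P(\varepsilon_N).\tag{16}$$

Apply Lemma 10 to $u=\hat\Theta-\Theta^*-J_*Z$, whose Jacobian is $\Sigma-J_*$, with $t=(1+\gamma)^{-1/2}/2$. By (8), (13), (15) and Lemma 8(3),

$$E|\mathcal S(u)|\lesssim\sqrt{1+\gamma}/\eta+E\delta=o(\varepsilon_N).$$

The last bracket of (4) equals $\chi-d+\mathcal S(u)$. Combining (4), (10), (14) and (16), we obtain

$$\begin{aligned}\|\hat\Theta-\Theta^*\|_F^2-\mathcal R_r&=\chi-d-z_\alpha\sqrt{2d}-(\Gam-\mathcal E)+o_P(\varepsilon_N),\\ \|Y-\Theta^*\|_F^2-\mathcal R_r'&=\chi-d-z_\alpha\sqrt{2d}+(\Gamma-\mathcal E)+o_P(\varepsilon_N),\end{aligned}\tag{17}$$

where the shift is $\Gamma-\mathcal E$ in both lines.

Lemma 8(1) gives $\mathcal E\le o_P(\varepsilon_N)$, and Lemma 2 gives $\Gamma\asymp\gamma$. If $\Gamma/\sqrt d\to\infty$, the two coverage probabilities therefore tend to one and zero, as claimed.

*Step 4: bounded $\Gamma/\sqrt d$.* It remains to show that $\mathcal E\ge-o_P(\sqrt d)$. In this case $k=O(1)$, so Lemma 9 gives $\beta=o_P(1)$ and $\max v_i\le c_0+o_P(1)$. Treating the indices with $\ell_i-\ell_{r+1}\le N$ and the others separately, we get $\sum v_i=O_P(k)$.

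Given $Y$, let $T$ have independent $\mathcal N(0,\lambda_{ij}^{-1})$ entries, and write $E_G$ for this expectation. Then

$$E_G\|S-\operatorname{diag}(v_i)\|_F^2\le2\sum_j\Big(\sum_i\lambda_{ij}^{-1}\Big)^2\lesssim\Big(\beta+\frac{\hat k}{\eta N}\Big)\sum_iv_i=o_P(1).$$

As $c_0<1$, the event $\|T\|<1$ has conditional probability $1-o_P(1)$.

Gaussian integration by parts gives $E_GR_1=(q+1)\sum v_i$. Thus $E_GR\ge0$ and $E_G|R|=O_P(\gamma)$. Since $R$ is a Gaussian polynomial of degree four, hypercontractivity gives $(E_GR^2)^{1/2}=O_P(\gamma)$. Conditioning on $\|T\|<1$ and using Cauchy–Schwarz yields $E_{\mu_0}R\ge-o_P(\gamma)$.

By Lemma 8(1), $\mathcal E=o_P(\sqrt d)$. The theorem now follows from (17) and the central limit theorem for $\chi$. ∎

### A.6. Proof of Theorem 5

Take any sequence with $r^*=o(N)$, along which $m/N$ and $q/N$ converge. Let $\mathcal A_r$ be the event (5), and put

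$$M_r=\mathrm{RSS}_r-(m-r)(q-r)+r\sqrt{mq}.$$

The second condition in (5) reads $M_r\le-z_\alpha\sqrt{2mq}$.

*Step 1: reduction to finitely many ranks.* Let $\bar r=\lceil\sqrt{N(r^*+1)}\rceil$, so that $r^*+1=o(\bar r)$ and $\bar r=o(N)$. Weyl's inequality and (F1) give $y_{\bar r}\ge\{1-o_P(1)\}(\sqrt m+\sqrt q)$. Hence, with probability tending to one,

$$M_r-M_{r+1}=\ell_{r+1}-(m+q-2r-1)-\sqrt{mq}\ge\sqrt{mq}/2\qquad(r<\bar r).$$

On this event, $\mathcal A_r$ is increasing in $r\le\bar r$. It also follows that $\hat r=O_P(r_0+1)$ for any nonrandom $r_0=O(r^*+1)$ such that

$$y_{r_0+1}\le\sqrt m+\sqrt q+\sqrt{r_0}+O_P(1),\qquad M_{r_0}\le O_P\{N(r_0+1)\}.\tag{18}$$

Condition (18) holds for $r_0=r^*$, because $y_{r^*+1}\le\|Z\|$ and $\mathrm{RSS}_{r^*}$ is at most a $\chi^2_{(m-r^*)(q-r^*)}$ variable.

Fix $\varepsilon\in(0,1/2)$, and let $r_0$ be the smallest power of two with $\Pr(\mathcal A_{r_0})\ge\varepsilon$. By the preceding argument, $r_0=O(r^*+1)$ and $\Pr(\hat r<r_0)\le\varepsilon+o(1)$. Both $y_{r_0+1}$ and $\mathrm{RSS}_{r_0}^{1/2}$ are 1-Lipschitz in $Z$, so Gaussian concentration gives (18) for this $r_0$ too. Thus, with probability at least $1-2\varepsilon-o(1)$, $\hat r$ is one of a bounded number of nonrandom values $r_0,2r_0,4r_0,\dots$.

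*Step 2: coverage at each value.* Fix one such sequence $r$. By (18), $y_{r+1}\le\sqrt m+\sqrt q+o_P(\sqrt N)$, which forces $s_{r+1}\le6\sqrt N$ for large $N$. Since $r+r^*=o(N)$, interlacing and (F1) give the rest of condition (S), in case (ii). Assumption I holds with $\kappa/2$.

As $\gamma\le Nr$, Lemma 8 and (13) give

$$\mathcal R_r=V+o_P(Nr)=O_P(Nr),\qquad\mathcal E\le o_P(Nr).$$

Next, $\|Y_r-\Theta^*\|_F^2\le(r+r^*)(y_{r+1}+\|Z\|)^2$, so $E\|\hat\Theta-\Theta^*\|_F^2\lesssim N(r+r^*)$. Apply Lemma 10 to $u=\hat\Theta-\Theta^*$ with $t=\{N(r+r^*)\}^{-1/2}$. Using $h_t(J_Y)\le td$ and Lemma 8(3), and letting $\eta\to0$ slowly enough, we get

$$E|\mathcal S(u)|\lesssim\sqrt{N(r+r^*)}/\eta+E\delta=o(Nr).$$

Now (4) and (10) yield

$$\|\hat\Theta-\Theta^*\|_F^2-\mathcal R_r\le M_r+(mq-\|Z\|_F^2)-r\sqrt{mq}+o_P(Nr).$$

On $\mathcal A_r\cap\{mq-\|Z\|_F^2\le z_\alpha\sqrt{2mq}\}$, the right side is negative except with probability $o(1)$. The second event does not depend on $r$, and its probability tends to $1-\alpha$.

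A union bound over the finitely many ranks gives coverage at least $1-\alpha-2\varepsilon-o(1)$. At each of these ranks $\mathcal R_r=O_P\{N(r^*+1)\}$. Letting $\varepsilon\to0$ completes the proof. ∎
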